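# Fair Dealers for Cancelling Luck in Agent Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased estimators subtract the luck from a match after it has been played. This paper asks whether luck can be kept out of the match itself. We let a dealer run several copies of a finite game at once and correlate their chance events. Each event must have exactly its usual distribution given everything that had happened, at any table, when it was called for.

If the game has perfect information, or only one player's strategy is unknown, two tables suffice to make the actual score agree with any chosen advantage sum estimator, up to a constant independent of the number $n$ of games. This holds with certainty and against adaptive players. In particular, a perfect player of a win-or-lose perfect-information game of value $v$ always wins at least $\lfloor nv\rfloor$ games. A $d$-dimensional space of value functions can be served at once by $d+1$ tables, and in general by no fewer.

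When several unknown players hold private information, the dealer must also avoid leaking it. For stationary play and a correct belief, $O(\log n)$ tables bring the variance of the score within an additive constant of that of the best advantage sum, provided some public chance event affects a spectator's expectation. Order $\log n$ tables are necessary if, as in poker, a lucky private deal can be followed by an immediate fold. If every chance event is either public or wholly concealed, and no public one affects a spectator's expectation, no such dealer reduces the variance at all.

## Introduction

Over $n$ games, skill moves the score by order $n$ and luck moves it by order $\sqrt n$. Between close competitors the second term dominates for a very long time. There are two ways to respond: change how the match is scored, or change how it is dealt.

Zinkevich *et al.* (2006) developed the first. They showed that every unbiased estimator is an *advantage sum*, in which a value function prices each chance event, and that the true value function gives the least variance. Later work learned the value function (White & Bowling 2009) and exploited known strategies (Bowling *et al.* 2008). This led to AIVAT (Burch *et al.* 2018) and its anytime-valid version (Li, Chen, & Huang 2026b). These methods leave the games as they were. The better player can still lose the match, and the adjusted score depends on a value function that can be manipulated if it is chosen after the fact (Kim & Sandholm 2026).

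The standard example of the second response is duplicate play. Zinkevich *et al.* set it aside for three reasons. It needs additional competitors, it needs humans to be copied or to forget, and it cancels only the luck of the initial deal. Other forms of correlated sampling work well in simulation (L'Ecuyer, Lécot, & Tuffin 2008; Li, Chen, & Huang 2026a), but with live players they meet an old obstacle. A rule that compensates for past draws makes the next draw predictable (Blackwell & Hodges 1957; Efron 1971), and a player who can predict the dice is playing a different game.

We show that this obstacle disappears once two games are in progress together. A roll needs to be fair only at the moment a player commits to it. While it is pending, its odds can absorb the luck of another table. We call a dealer *fair* if it meets this requirement exactly, and obtain three groups of results for finite games.

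1. With perfect information, or with one unknown player, a fair dealer with two tables makes the actual score track any given advantage sum to within a constant. The players may watch both tables and remember everything (Theorem 3 and Corollary 4).
2. In the same games, $m>d$ tables cancel the luck of a whole $d$-dimensional space of value functions. The luck measured by any other value function has its variance multiplied by at most $m/(m-d)$. Both the number of tables and this factor are optimal in the worst case. The raw score can have lower worst-case excess variance than any estimator that is unbiased against adaptive players under ordinary dealing (Theorems 3, 5 and 6).
3. With private information on several sides, the dealer must also keep secrets. Hidden luck can still be cancelled through public chance events, provided these affect the value function often enough. The remainder then decays exponentially in the number of tables. For games that can end right after a lucky private deal, no faster decay is possible (Theorems 7 to 9).

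Several of our tools are borrowed. The two-table step is the pivotal method of survey sampling (Deville & Tillé 1998), also known as dependent rounding (Srinivasan 2001). Balancing $d$ quantities with $d+1$ undecided variables goes back to Bárány and Grinberg (1981), and underlies the fast cube method (Deville & Tillé 2004; Chauvet & Tillé 2006). The control of all other directions is sub-isotropic rounding (Bansal 2019). Online rounding without delay (Naor, Srinivasan, & Wajc 2023) preserves marginals, but not marginals conditioned on the past. The counting argument in Theorem 7 adapts one of Goldschmidt and Przykucki (2019). To our knowledge, fair dealing for adaptive players, its connection with optimal estimators, and the results on private information are new.

## Example: Two Tables

Alice and Bob are playing a dice game at two tables, and each game has come down to a last roll. Alice wins the first with probability $2/3$ and the second with probability $1/2$. Independent rolls could give her zero, one or two wins.

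Instead, the dealer privately replaces these odds by $(1,1/6)$ with probability $3/5$, and by $(1/6,1)$ with probability $2/5$. The average odds are still $(2/3,1/2)$, and their sum is $7/6$ in both cases. One roll is now settled, and the dealer announces it. A new game starts at that table and is played until it needs a roll. That roll is then paired with the one still waiting.

Bob can work out that the waiting roll now favors him. This does him no good, because he has no decision to make at that table until the roll is announced. Every decision he made there was made at the true odds. Meanwhile, the sum of Alice's winning chances never moves except through the players' decisions. Only the last game of the match is left without a partner.

## Formalism

### Games and Advantage Sums

We use the model of Zinkevich *et al.* (2006). A game is a finite tree of histories $H$ with outcomes $O$ and a utility $u:O\to[0,1]$. At a **chance node** $h$, the next event $e$ has a known probability $k(e|h)>0$. The other nonterminal histories are **decision nodes**. No history contains more than $T\ge1$ chance events. Let $\Sigma_k$ be the set of dynamics $\sigma$ that agree with $k$ at chance nodes and are arbitrary at decision nodes.

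For a value function $V:H\to\mathbf R$, the **luck** of a chance event is
$$\lambda_V(h,e)=V(he)-\sum_{e'}k(e'|h)V(he').$$
Let $\lambda_V(o)$ be the total luck along an outcome $o$. The **advantage sum** is $\hat u_V=u-\lambda_V$. By Theorems 1 and 2 of Zinkevich *et al.*, the advantage sums are exactly the functions on $O$ that have the same expectation as $u$ under every $\sigma\in\Sigma_k$.

Let $V^\sigma(h)$ be the expected utility when play continues from $h$ under $\sigma$. Write $v(\sigma)$ for its value at the root, and put $\mathbf{Var}^*(\sigma)=\mathbf{Var}_\sigma[\hat u_{V^\sigma}]$. Chance increments and decision increments are orthogonal, so
$$\mathbf{Var}_\sigma[\hat u_V]=\mathbf{Var}^*(\sigma)+\mathbf E_\sigma\big[\lambda_{V^\sigma-V}(o)^2\big].\tag{1}$$

### Matches and Fair Dealers

A **match** consists of $n$ games played on $m$ tables. The dealer has two kinds of move. It may **open** the next game if a table is free, or **announce** the event in a game that is waiting at a chance node. After either move, the players make decisions in that game until it reaches a chance node or finishes. Arrival at a chance node is called a **request**. Every game must be finished.

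A **transcript** $w$ lists everything that has happened so far. A **play** $\tau$ gives the distribution of each decision as a function of the transcript. A player is **stationary** if she uses the same strategy in every game, with fresh randomness. When all players are stationary, we identify the play with its $\sigma\in\Sigma_k$.

The dealer may use private randomness. The probability of a transcript factors as $D(w)\tau(w)$, where $\tau(w)$ is the product of the decision probabilities and $D(w)$ depends only on the dealer.

A dealer is **fair** if the following holds under every play. Given any transcript of positive probability that ends with a request at $h$, the event eventually announced for that request has distribution $k(\cdot|h)$. The **ordinary** dealer answers each request at once with a draw from $k$.

If the outcomes are $o_1,\dots,o_n$, the **score** and the **total luck** are
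$$S=\sum_g u(o_g),\qquad L_V=\sum_g\lambda_V(o_g)=S-\sum_g\hat u_V(o_g).$$
Our goal is a fair dealer that keeps $L_V$ small.

### Private Information

Each event appends one symbol to a public **record** $r(h)$, and one symbol to each player's sequence of observations. The record determines whether $h$ is a chance node, an outcome, or a given player's decision. A player's observations determine the record, her past actions and her available actions. A strategy is **legal** if it depends only on her observations.

Let $k(h)$ be the product of the chance probabilities along $h$. Consider a transcript $w$ that ends with a dealer's move, and let $h^g$ be the current history of game $g$. Form $\bar w$ by replacing events with their public symbols in every game that had not finished before that move. A dealer is **discreet** if, for some function $\Lambda$,
$$D(w)=\Lambda(\bar w)\prod_g k(h^g).\tag{2}$$
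Thus the dealing says nothing extra about the concealed part of a game in progress. Finished games are not protected.

A game is **public** if $r$ is one-to-one. In a public game every dealer is discreet.

A game in which only one player's strategy is unknown can be treated as public. We take her observation sequences as the histories, and add a final chance event that reveals the rest. The distribution of her next observation is then known at every node where she does not act. In this version the dealer also generates the moves of the known players.

## Theoretical Results

We first establish what fairness guarantees and what it rules out. We then construct dealers for public games, and finally turn to private information.

### Consequences of Fairness

**Theorem 1** *Every fair dealer has the following properties.*

*(a) Under any play, each game is distributed as an ordinary game under some $\sigma\in\Sigma_k$ that agrees with the strategies of the stationary players.*

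*(b) Suppose the dealer is also discreet and all players but one are stationary. Suppose the remaining player uses only the order of moves, her own observations at all tables, and the histories of finished games. Then her part of $\sigma$ can be taken to be legal.*

*(c) Under stationary play $\sigma$,*
$$\mathbf{Var}_\sigma[S]=n\mathbf{Var}^*(\sigma)+\mathbf E_\sigma[L_{V^\sigma}^2].\tag{3}$$
*Any function of the transcript with mean $nv(\sigma')$ under every stationary $\sigma'\in\Sigma_k$ has variance at least $n\mathbf{Var}^*(\sigma)$.*

**Proof:** (a) Fix a game $g$. Let $\sigma(e|h)$ be the probability that it passes through $he$, given that it passes through $h$. The conditioning event is a disjoint union of transcripts that end with the arrival at $h$. Hence $\sigma$ agrees with $k$ at chance nodes, and with each stationary strategy at its nodes. At unreached nodes we may define $\sigma$ freely.

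(b) Let $h$ and $h'$ be decision nodes of this player with the same observations $I$. Replacing $h$ by $h'$ in game $g$ is a bijection between the transcripts that end with these two arrivals. It changes neither the argument of $\Lambda$ in (2) nor anything she has seen. So game $g$ passes through $h$ and $he$ with probabilities $\pi(h)x(I)$ and $\pi(h)x(I,e)$ for some function $x$. Here $\pi(h)$ is the product of the chance probabilities and the other players' probabilities along $h$. The ratio depends only on $I$ and $e$.

(c) Let $G$ be the sum of $V^\sigma(he)-V^\sigma(h)$ over all decisions in the match. Then $S=nv(\sigma)+G+L_{V^\sigma}$. The terms of $G$ are martingale differences, so (a) gives $\mathbf E[G]=0$ and $\mathbf E[G^2]=n\mathbf{Var}^*(\sigma)$.

At decision nodes, put
$$\sigma_\epsilon(e|h)=\sigma(e|h)\big(1+\epsilon(V^\sigma(he)-V^\sigma(h))\big).$$
For any function $F$ of the transcript, the derivative of $\mathbf E_{\sigma_\epsilon}[F]$ at $\epsilon=0$ is $\mathbf E_\sigma[FG]$. By fairness, $L_{V^\sigma}$ has mean zero under every $\sigma_\epsilon$. It is therefore orthogonal to $G$, which proves (3).

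If $F$ is unbiased, the same argument applies to $F-S$. So $\mathbf E[FG]=\mathbf E[SG]=\mathbf E[G^2]$, and the Cauchy–Schwarz inequality finishes the proof. ■

Part (b) means that watching the other tables cannot help a player to beat an equilibrium strategy in expectation. Part (c) sets our target. We call the amount by which a variance exceeds $n\mathbf{Var}^*(\sigma)$ the **excess variance**.

### Dealers for Public Games

We need one fact from linear algebra. It is a limiting case of Theorem 2.5 in Bansal (2019), and we include a short proof.

**Lemma 2** *Let $m>d$ and $\eta=m/(m-d)$. If $W\subseteq\mathbf R^m$ is a subspace of dimension at least $m-d$, there is a nonzero positive semidefinite matrix $C$ with range in $W$ and $C\preceq\eta\,\mathrm{diag}(C)$.*

**Proof:** Let $P$ be positive definite, and rescale coordinates so that its diagonal entries are 1. Over an orthonormal basis of the rescaled $W$, the values $c^\top Pc$ sum to at most $m$. Undoing the scaling, some unit vector $c\in W$ satisfies $c^\top Pc\le\eta\,c^\top\mathrm{diag}(P)c$. So $C=cc^\top$ gives
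$$\mathrm{tr}\big(P(C-\eta\,\mathrm{diag}(C))\big)\le0.$$
By compactness, such a $C$ also exists when $P$ is only semidefinite. Now let $P$ and $C$ range over positive semidefinite matrices of trace one, with the range of $C$ in $W$. The minimax theorem gives a single $C$ that works for every $P$. ■

Fix a linear space $\mathcal V$ of value functions, of dimension $d<m$. The **balanced dealer** keeps a private distribution $p_j$ for each waiting game $j$. It sets $p_j=k(\cdot|h_j)$ at the time of the request. It repeatedly applies the first available rule below.

1. If a table is free and an unopened game remains, open that game.
2. If some $p_j$ is a point mass, announce that event.
3. If $m$ games are waiting, perform a *split*.
4. Otherwise, *close* the match. Finish the remaining games, of which there are at most $m-1$, one after another. Draw each pending event from its $p_j$ and all later events from $k$.

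To split, choose two distinct events $e_j,e_j'$ in the support of each $p_j$. Put $b_j(V)=V(h_je_j)-V(h_je_j')$ and
$$W=\Big\{x\in\mathbf R^m:\ \sum_jx_jb_j(V)=0\text{ for all }V\in\mathcal V\Big\}.$$
*Moving by* $x$ transfers probability $x_j$ from $e_j'$ to $e_j$ in each $p_j$.

Take $C$ from Lemma 2 and write $C=\sum_ic_ic_i^\top$ with nonzero $c_i\in W$. Let $[-t_i^-,t_i^+]$ be the interval of $t$ for which moving by $tc_i$ keeps all probabilities nonnegative. Choose $i$ with probability proportional to $1/(t_i^+t_i^-)$. Then move by $t_i^+c_i$ with probability $t_i^-/(t_i^++t_i^-)$, and by $-t_i^-c_i$ otherwise. The resulting move $x$ satisfies
$$x\in W,\qquad \mathbf E[x]=0,\qquad \mathbf E[xx^\top]\text{ is a multiple of }C.\tag{4}$$
Each split removes an event from some support, so the dealer terminates. When $m=d+1$, we may simply take $C=cc^\top$ for any nonzero $c\in W$, by the Cauchy–Schwarz inequality.

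**Theorem 3** *In a public game, the balanced dealer is fair. With $\eta=m/(m-d)$, it has the following properties.*

*(a) Under every play, with probability one, every $V\in\mathcal V$ satisfies*
$$\Big|S-\sum_g\hat u_V(o_g)\Big|\le(m-1)\,T\,(\max V-\min V).$$

*(b) Under every play, every value function $V'$ satisfies*
$$\mathbf E[L_{V'}^2]\le\eta\sum_g\mathbf E[\lambda_{V'}(o_g)^2].$$

*(c) Under every stationary play $\sigma$,*
$$\mathbf{Var}_\sigma[S]\le n\mathbf{Var}^*(\sigma)+\eta\,n\min_{V\in\mathcal V}\big(\mathbf{Var}_\sigma[\hat u_V]-\mathbf{Var}^*(\sigma)\big)+\frac{m-1}4.$$

**Proof:** We work in the filtration generated by the transcript and the dealer's private draws. By (4), each $p_j(e)$ is a martingale. It starts at $k(e|h_j)$ and ends at the indicator that $e$ is announced. This proves fairness.

For any value function $V$, let $X_V^g$ be the luck announced so far in game $g$, plus $\sum_ep_g(e)\lambda_V(h_g,e)$ if the game is waiting. Openings, decisions, requests and announcements under rule 2 leave it unchanged. It is a martingale that starts at 0 and ends at $\lambda_V(o_g)$. In a split it changes by $x_gb_g(V)$. Let $X_V=\sum_gX_V^g$, which ends at $L_V$.

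(a) If $V\in\mathcal V$, splits leave $X_V$ unchanged. So $X_V=0$ when closing begins. At most $(m-1)T$ draws remain, and each changes $X_V$ by at most $\max V-\min V$.

(b) Conditionally on the past, (4) and Lemma 2 show that each split satisfies
$$\mathbf E\Big[\Big(\sum_jx_jb_j(V')\Big)^2\Big]\le\eta\sum_j\mathbf E\big[(x_jb_j(V'))^2\big].\tag{5}$$
A closing draw changes only one game, so the corresponding inequality holds there with factor 1. Sum over all steps and use the orthogonality of martingale increments.

(c) Fix $V\in\mathcal V$ and put $V'=V^\sigma-V$. In a split, $X_{V^\sigma}$ and $X_{V'}$ change by the same amount. By (5), the splits contribute at most $\eta n\,\mathbf E_\sigma[\lambda_{V'}(o)^2]$ to $\mathbf E[L_{V^\sigma}^2]$.

During closing, the increments of $X^g_{V^\sigma}$ are the chance increments of the conditional expectation of $u(o_g)$. Since $u\in[0,1]$, they contribute at most $1/4$ per game. Now apply (1) and (3). ■

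With two tables and $\mathcal V$ spanned by the correct value function, the excess variance of the entire match is at most $1/4$. With any value function at all, part (b) shows that the variance is at most twice that of ordinary dealing. If $\mathcal V$ contains every $V^\sigma$, no belief is needed, although the number of tables may then be large.

Part (a) also limits manipulation. Choosing a $[0,1]$-valued $V\in\mathcal V$ after seeing the match can move the total estimate only by a constant.

For the next result, let $V^*$ be the backward induction value when one player maximizes $u$ and all others minimize it. Let $v^*$ be its value at the root. The first player **plays perfectly** if she always chooses an event that maximizes $V^*$.

**Corollary 4** *In a public game, use the balanced dealer with two tables and $\mathcal V$ spanned by $V^*$. A player who plays perfectly obtains $S>nv^*-1$ with probability one, whatever the others do. If $u\in\{0,1\}$, she wins at least $\lfloor nv^*\rfloor$ games.*

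**Proof:** Add up the utilities of the finished games, $v^*$ for each unopened game, and the current values of the open games. A waiting game is valued at $\sum_ep_j(e)V^*(h_je)$. This sum starts at $nv^*$. Before closing it changes only at decisions, and no decision lowers it.

When closing begins, at most one game remains. If none does, $S\ge nv^*$. Otherwise let $z$ be its value. If $z<1$, then $S\ge nv^*-z>nv^*-1$. If $z=1$, she is certain to score 1 in that game, and $S\ge nv^*$. The last claim follows because $S$ is then an integer. ■

For a win-or-lose game of value $1/2$, perfect play therefore never loses a match of even length, although every roll is fair.

### Optimality and Comparison with Estimators

**Theorem 5** *(a) For every $d\ge1$, there are a public game, a $d$-dimensional space $\mathcal V$ and a play for which no fair dealers with $d$ tables achieve $\mathbf E[L_V^2]=o(n)$ for all $V\in\mathcal V$.*

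*(b) For every $m>d\ge1$, there are a public game, a $d$-dimensional space $\mathcal V$ and a play for which fair dealers with $m$ tables cannot achieve both $\mathbf E[L_V^2]=o(n)$ on $\mathcal V$ and Theorem 3(b) with a constant smaller than $m/(m-d)$.*

**Proof:** A player chooses $i\in\{1,\dots,m\}$, and then a fair coin $\xi=\pm1$ is tossed. For $\theta\in\mathbf R^m$, let $V_\theta$ assign this coin the luck $\theta_i\xi$. Let $Z_i$ be the sum of the coins in games with choice $i$, so that $L_{V_\theta}=\theta\cdot Z$.

On $m$ tables, the player can always choose an index that is not in use at another table. Of two coins with the same index, the first is then announced before the second is requested. By fairness all cross terms vanish, and $\mathbf E\|Z\|^2=n$. Taking $m=d$ proves (a).

For (b), choose a $d$-dimensional subspace of $\mathbf R^m$ whose orthogonal projection has constant diagonal $d/m$. One exists by the Schur–Horn theorem. Let $\mathcal V$ consist of the corresponding $V_\theta$. Suppose Theorem 3(b) holds with constant $\eta'$, and sum it over an orthonormal basis of the complementary subspace. The left sides add up to $n-o(n)$ and the right sides to $\eta' n(m-d)/m$. ■

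An estimator that lacks the right value function has to learn it. The balanced dealer need not, and this gives it a strict advantage.

**Theorem 6** *There is a public game with the following two properties. A single fair dealer with two tables gives the score excess variance at most $1/4$ under every stationary play. Under ordinary dealing on one table, every statistic $F$ with $\mathbf E_\tau[F]=\mathbf E_\tau[S]$ for all plays $\tau$ has excess variance at least $\frac3{16}\ln n-O(1)$ under some stationary play.*

**Proof:** A fair coin $\xi=\pm1$ is tossed, and then the player chooses $u\in\{0,1\}$. The luck under any value function is a multiple of $\xi$. So Theorem 3(c) with $d=1$ gives the first claim.

For the second, regard the whole match as one game. The characterization of unbiased estimators gives $F=S-\sum_tb_t\xi_t$, where $b_t$ depends only on the first $t-1$ games. Let the player choose $u=1$ with probability $(1+\theta\xi)/2$, where $|\theta|\le1/2$. By orthogonality, the excess variance is
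$$\frac14\sum_{t=1}^n\mathbf E_\theta[(2b_t-\theta)^2].$$
Give $\theta$ the prior density $2\cos^2(\pi\theta)$, which has Fisher information $4\pi^2$. Each game has Fisher information $1/(1-\theta^2)\le4/3$. The van Trees inequality (Gill & Levit 1995) bounds the average squared error of any estimate of $\theta$ below by the reciprocal of the total information. So the $t$th expectation averages at least $1/(4\pi^2+4(t-1)/3)$. Summing over $t$ completes the proof. ■

### Dealers for Games with Private Information

The balanced dealer need not be discreet. Its splits depend on $V$, and $V$ depends on the concealed cards. We now build a dealer that alters the odds only of public events, and only in response to finished games.

A record $y$ of chance nodes is **open** if all nodes with that record have the same distribution $k_y$, and the symbol appended is the event itself. It is **sealed** if the symbol appended is always the same blank.

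A **lever** is a set $R$ of open records, none a prefix of another, together with functions $f_y$ on events for $y\in R$. Each $f_y$ takes values in $[-1,1]$ and has mean zero under $k_y$. Fix $V:H\to[0,1]$. If a game reaches a node $h$ with record $y\in R$, its **leverage** is
$$\ell=\sum_ek_y(e)f_y(e)V(he).$$
Otherwise $\ell=0$. Always $|\ell|\le1$. Leverage measures how far a tilt of the odds in the direction $f_y$ moves the value. It may depend on concealed information, and it may be negative.

A play **has leverage $\gamma$** if, after any transcript, a newly opened game has expected leverage at least $\gamma$ when it is dealt ordinarily and without interruption.

**Theorem 7** *Fix $V:H\to[0,1]$, a lever and $\gamma\in(0,1]$. There is an integer $M=O(T^2/\gamma^3)$ with the following property. For all $n$ and all $m\ge M$, some fair and discreet dealer with $m$ tables achieves*
$$\mathbf E[L_V^2]\le301\,(TM)^2\big(1+n2^{-m/M}\big)$$
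*under every play that has leverage $\gamma$. The dealer remains fair and discreet under all other plays.*

The idea is to adjourn some games at the lever and use them to absorb the luck of games played in the meantime. The adjourned games have hidden luck of their own, so the construction must be nested. That luck can also exceed what a lever is able to absorb, and the schedule may not react to it. We handle this with a private system of accounts.

**Proof:** Set
$$s=\Big\lceil\frac{6(T+2)}\gamma\Big\rceil,\qquad M=\Big\lceil\frac{288T}{\gamma^2}(s\ln64+\ln10)\Big\rceil,\qquad B=\frac{\gamma M}2.$$
Note that $B\ge12$.

*The schedule.* Take a binary tree with at most $\lfloor m/M\rfloor$ levels, and assign $M$ games to each vertex. Starting from the root, a vertex $z$ is run in three phases.

1. Open its games one at a time. Deal each ordinarily until it finishes or reaches $R$, where it is left waiting. Let $\ell_1,\dots,\ell_M$ be the leverages.
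2. Run the children of $z$, one after the other.
3. Take the waiting games in order. In game $i$, draw the pending event from
$$k_y(e)\Big(1+\chi_i\frac{a_z}Bf_y(e)\Big).\tag{6}$$
Finish that game ordinarily before going on to the next.

Here $a_z\in[-B,B]$ is defined below. We set $\chi_i=1$ if $\ell_1+\dots+\ell_{i'}<B$ for all $i'<i$, and $\chi_i=0$ otherwise. The open games always belong to vertices on one path from the root, so $m$ tables suffice.

Under (6), the event has expected luck $\chi_ia_z\ell_i/B$. Put $\beta_z=\sum_i\chi_i\ell_i/B$, which is determined at the end of phase 1. Then
$$|\beta_z-1|B\le2M\ \text{ always},\qquad|\beta_z-1|B\le1\ \text{ if }\sum_i\ell_i\ge B.\tag{7}$$

*The entries.* The total luck of the games at $z$ equals $a_z$ plus the sum of the following **entries**.

- Each chance event contributes its luck minus the mean of that luck under the distribution from which it is drawn. This entry is booked just before the draw, with **bound** 1.
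- There is one further entry, $(\beta_z-1)a_z$. It is booked at the end of phase 1, with bound $|\beta_z-1|B$.

To *book* an entry is to decide which accounts will receive it, before its value is known. Each entry is at most its bound in absolute value. By (7), the bounds at one vertex sum to at most $(T+2)M$.

*The accounts.* Each vertex holds one **regular** account for each of its children, and one **spare** account. Above the root we attach an infinite path of dummy vertices, which hold accounts but no games.

Vertex $z$ books its entries to its regular account at its parent, as long as the absolute balance plus the next bound is at most $B/3$. The first time this fails, $z$ **overflows**. It claims the $s$ nearest unclaimed spare accounts among its proper ancestors. It divides that entry and all its later entries equally among them.

Since $(T+2)M/s\le B/3$, every balance lies in $[-B/3,B/3]$. We define $a_z$ to be minus the sum of the balances held at $z$ at the end of phase 2. There are at most three of these, so $|a_z|\le B$.

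*The dealer is discreet.* The schedule depends only on records. Accounts at or below $z$ are used only by proper descendants of $z$, and their use does not depend on any account above $z$. So $a_z$ is a function of the games of those descendants, all of which finish before phase 3. Likewise, $\chi_i$ depends only on games that finish before the draw (6). The record $y$ and the event $e$ are public. Every announcement therefore has probability $k(e|h)$ times a factor determined by $\bar w$. This gives (2).

*The dealer is fair.* We claim that under every play, $a_z$ has conditional mean zero at the end of phase 1 of $z$. We argue by induction from the leaves, where $a_z=0$.

The number $a_z$ is a linear combination of entries of proper descendants. Each coefficient is fixed when its entry is booked, which happens during phase 2 of $z$. Each entry has conditional mean zero when booked. For the first kind this holds by definition, and for the second kind it holds by induction. This proves the claim.

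Both $\chi_i$ and $y$ are determined at the end of phase 1. So the conditional mean of (6) at that time is $k_y(e)$, and the same holds at the earlier time of the request. All other requests are answered ordinarily.

*The remaining luck.* Sum the luck over the tree. The terms $a_z$ cancel the balances held at real vertices, leaving only the balances at dummy vertices. If $N$ dummy spare accounts are claimed, the total luck $L$ of the tree satisfies
$$|L|\le\frac B3(1+N).\tag{8}$$

*Overflows are rare.* Now assume that the play has leverage $\gamma$. Call phase 1 or phase 3 **bad** if some partial sum of its entries of the first kind exceeds $B/12$ in absolute value. Also call phase 1 bad if $\sum_i\ell_i<B$. If neither phase of $z$ is bad, then by (7) the absolute balance plus the next bound never exceeds $B/6+2\le B/3$. In that case $z$ does not overflow.

Put $\varepsilon=\exp(-\gamma^2M/(288T))$. A phase has at most $TM$ entries of the first kind. They are martingale differences, each confined to an interval of length 1. By the maximal Azuma–Hoeffding inequality, a partial sum exceeds $B/12$ in absolute value with probability at most $2\varepsilon$. The same inequality gives
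$$\Pr\Big[\sum_i\ell_i<B\Big]\le e^{-\gamma^2M/8}\le\varepsilon.$$
Both bounds hold conditionally on the transcript at the start of the phase.

Phases 1 and 3 of all the vertices occupy disjoint intervals of time, in a fixed order. Take any fixed set of $b$ vertices, and sum over the choice of a bad phase at each. This gives
$$\Pr[\text{all }b\text{ vertices overflow}]\le(5\varepsilon)^b\le(64^{-s}/2)^b.\tag{9}$$

*Overflows rarely pass the root.* Let $U$ be the set of real vertices $z$ such that the spare accounts at $z$ and at all its real ancestors are eventually claimed. Let $U^+$ consist of the root and the children of members of $U$. It is a subtree that contains the root and $U$, and $|U^+|\le2|U|+1$.

Claims go to the nearest available accounts. So any vertex that claims an account in $U$, or a dummy account, belongs to $U^+$. If exactly $b$ vertices of $U^+$ overflow, it follows that $sb\ge|U|+N$. When $N\ge1$, this gives $b\ge1$, $N\le sb$ and $|U^+|\le2sb$.

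A binary tree has at most $4^i$ subtrees with $i$ vertices that contain the root, and each has $2^i$ subsets. So at most $\sum_{i\le2sb}8^i\le2\cdot64^{sb}$ sets could be the $b$ overflowing vertices. By (9),
$$\mathbf E[N^2]\le\sum_{b\ge1}(sb)^2\cdot2\cdot2^{-b}=12s^2.$$
Since $Bs\le10TM$, inequality (8) yields $\mathbf E[L^2]\le3(Bs)^2\le300(TM)^2$.

*The whole match.* Arrange $\lfloor n/M\rfloor$ vertices into as few trees as possible. A tree can hold $2^{\lfloor m/M\rfloor}-1\ge2^{m/M-2}$ vertices, so at most $1+n2^{-m/M}$ trees are needed. Run them one after another. Then deal the fewer than $M$ remaining games ordinarily; their luck has variance at most $TM$. By fairness, the lucks of these successive blocks are orthogonal. Adding their second moments proves the theorem. ■

Say that a stationary play $\sigma$ has **public luck** if, for some open record $y$ of positive probability, the function
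$$f_y(e)=\mathbf E_\sigma[\lambda_{V^\sigma}(h,e)\mid r(h)=y]\tag{10}$$
is not identically zero. In words, some public chance event changes a spectator's expectation of the result.

This $f_y$ is a lever for $V^\sigma$, and $\sigma$ has leverage $\gamma=\Pr_\sigma[y]\sum_ek_y(e)f_y(e)^2>0$. By (3) and Theorem 7, a dealer who knows $\sigma$ can then keep the excess variance bounded with $O(\log n)$ tables. The constants depend on the game and on $\sigma$. Any positive amount of public luck is thus enough to cancel the hidden luck as well.

### Limits Imposed by Private Information

The next result shows that the logarithm cannot be avoided in general.

**Theorem 8** *Suppose the game begins with a sealed chance event, which we call the deal. Suppose a stationary play $\sigma$ gives probability $q>0$ to an outcome $o$ that contains no other chance event and has luck $\mu=\lambda_{V^\sigma}(o)\ne0$. Then under every fair and discreet dealer with $m$ tables, the score has excess variance at least*
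$$\lfloor n/J\rfloor\,q^J,\qquad\text{where }J=\Big\lceil\frac{m(T+2)+1}{|\mu|}\Big\rceil.$$
*In particular, bounded excess variance requires $m=\Omega(\log n)$.*

**Proof:** The event announced at a sealed node does not affect $\bar w$. By (2), it has distribution $k$ given the transcript and the dealer's choice of table. So each deal, with the decisions that immediately follow it, produces $o$ with conditional probability $q$.

Let $X$ be the conditional expectation of $L_{V^\sigma}$ given the current transcript. By fairness, $X$ is the announced luck plus the conditional expected luck of the pending events. A game that has not yet been dealt contributes zero.

Divide the match into epochs of $J$ deals. Each epoch ends after the decisions that follow its last deal. Conditionally on the past, all $J$ deals of an epoch produce $o$ with probability $q^J$. These games then change $X$ by $J\mu$.

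The only other games that affect $X$ during the epoch were already open when it began. There are at most $m$ of them. Each changes $X$ by at most $T+2$, counting its announced events and its pending terms at both ends of the epoch. Hence $X$ moves by at least 1 with probability at least $q^J$.

There are $\lfloor n/J\rfloor$ complete epochs, and the increments of the martingale $X$ are orthogonal. The bound follows from (3). ■

Finally, when every chance event is open or sealed, public luck is exactly the condition for fair and discreet dealing to help.

**Theorem 9** *Suppose every record of chance nodes is open or sealed, and the stationary play $\sigma$ has no public luck. Then every fair and discreet dealer, with any number of tables, has $\mathbf{Var}_\sigma[S]=n\mathbf{Var}_\sigma[u]$.*

**Proof:** Write $\lambda$ for $\lambda_{V^\sigma}$. The cross terms $\sum_{g\ne g'}\lambda(o_g)\lambda(o_{g'})$ equal twice the sum, over all announcements, of $\lambda(h,e)Y$. Here $Y$ is the luck announced earlier in other games.

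By (2), a transcript that ends with an announcement in game $g$ has probability $\Lambda(\bar w)\prod_{g'}\Pr_\sigma[h^{g'}]$. Group together the transcripts that differ only in the history of game $g$ and give it the same record $y'$. Within a group, $Y$, $\Lambda$ and the other games' factors are constant. The group therefore contributes a multiple of
$$\sum_{he:\ r(he)=y'}\Pr\nolimits_\sigma[h]\,k(e|h)\,\lambda(h,e).$$
If the last event is sealed, this vanishes on summing over $e$. If it is open, the sum vanishes because (10) does.

Hence $\mathbf E[L_{V^\sigma}^2]=n\mathbf E_\sigma[\lambda(o)^2]$. Apply (3), and then (1) with $V=0$. ■

## Consequences for Poker

**A human against a known program.** Only one strategy is unknown, so the game can be treated as public. Any per-hand estimator that is unbiased against all of the human's legal strategies, including AIVAT, is an advantage sum in that public game. By Theorem 3, two tables make the chips actually won track that estimator's total to within a constant.

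Suppose also that the dealer knows the best-response values against the program. Then by Corollary 4, the program is certain to finish less than one hand's payoff range below $n$ times its worst-case expectation. Each hand is still distributed as an honest hand against that program.

**Two unknown players.** Consider no-limit hold'em. Once the players are all in and their cards are face up, the remaining board cards are open events. They carry public luck whenever the result is still in doubt. A pre-flop fold after a deal of other than average value supplies the outcome required by Theorem 8.

Take stationary strategies that do each of these things with positive probability, and a dealer whose belief about them is correct. Then $\Theta(\log n)$ tables are necessary and sufficient for bounded excess variance. In Kuhn poker, where the sealed deal is the only chance event, Theorem 9 shows that no number of tables helps.

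## Conclusion

We examined how much luck can be removed from a match while every game in it remains exactly fair. In public games, two tables turn an advantage sum into the actual score, up to a constant. This needs no additional competitors and no forgetting, and it covers every chance event in the game. With private information on several sides and a correct belief, logarithmically many tables give bounded excess variance whenever some luck is public. In poker-like games that many are needed.

The results have limits. By Theorem 1, no fair dealer goes below the variance of the optimal advantage sum. Fairness preserves the distribution of each game, but deliberately changes their joint distribution, and it relies on adjourned games being finished. Theorems 7 and 8 match in the order of growth only. The constants in Theorem 7 are far too large for a practical tournament, and the best exponent for a given game remains open.
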